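\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\I}{\mathrm{I}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\Gthree}{\mathrm{G}_3}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\QHT}{\mathrm{QHT}}
\newcommand{\QCas}{\mathrm{QCas}}
\newcommand{\Cas}{\mathrm{Cas}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\co}[1]{\widetilde{#1}}
\newcommand{\wprove}[1]{\vdash^{\omega}_{#1}}
\newcommand{\wcprove}[1]{\Vdash^{\omega}_{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Intermediate Logics and the Answer Sets of\\ First-Order Theories}
\author{Claude}
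\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osorio, Navarro and Arrazola characterized the answer sets of finite propositional programs by intuitionistic provability, and asked for a generalization to arbitrary first-order theories. We give one for Herbrand answer sets, over countable signatures with finitely many predicate symbols, with the $\omega$-rule added to provability. We also determine all the logics for which it holds: they are exactly the intermediate predicate logics that contain Casari's formula and are contained in the quantified logic of here-and-there. Intuitionistic logic is not among them, but it suffices once one instance of Casari's formula is added for each universal quantifier of the theory and of one fixed sentence.

We show that neither the $\omega$-rule nor the conditions on the signature can be omitted. For countable propositional theories and ordinary finite proofs, the original characterization holds exactly in the proper intermediate logics of finite depth. We derive consequences for minimal models, for entailment and for countable stable models with equality.
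\end{abstract}

\section{Introduction}

Answer sets are usually defined by a minimality condition, but they can also be recognized by deduction. Pearce \cite{Pea99} showed this for disjunctive programs. Osorio, Navarro and Arrazola \cite[Theorem 4.2]{ONA04} proved that a set of atoms $M$ is an answer set of a finite augmented program $P$ if and only if
\begin{equation}\label{ext}
P\cup\{\neg a : a\notin M\}\cup\{\neg\neg a : a\in M\}
\end{equation}
is consistent and intuitionistically proves every atom of $M$. The strongest propositional form of this result allows any finite theory and any proper intermediate logic \cite{ONA05}. A temporal version has appeared recently \cite{CDF26}.

Function symbols are excluded in \cite{ONA04} so that grounding produces a finite program, and the case of arbitrary first-order theories is left open in its conclusions. Such theories now have a well established answer set semantics \cite{PV08,FLL11}. Our purpose is to carry the characterization over to them. Let provability include the $\omega$-rule, which infers $\forall xF(x)$ from all its ground instances, and consider countable signatures with finitely many predicate symbols. Our main result reads as follows:
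\begin{quote}\it
Provability from (\ref{ext}) in an intermediate predicate logic characterizes the answer sets of all first-order theories if and only if the logic contains Casari's formula and is contained in the quantified logic of here-and-there.
\end{quote}
No restriction is placed on the nesting of quantifiers and connectives. The theory may be infinite, and the logic need not be axiomatizable or complete for any semantics.

The propositional results give no hint of the lower bound. To see why one is needed, take the rule
\[
p(x)\leftarrow\bigl(p(x)\to p(s(x))\bigr)
\]
over the terms $0,s(0),\dots$ Its only answer set makes $p$ true everywhere. An intuitionistic attempt to prove $p(0)$ passes the problem on to $p(s(0))$, then to $p(s(s(0)))$, and never ends. Casari's formula
\begin{equation}\label{casari}
\forall x\bigl((p(x)\to\forall y\,p(y))\to\forall y\,p(y)\bigr)\to\forall x\,p(x)
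\end{equation}
closes this regress. We prove that it overcomes every other obstacle as well, for all theories at once.

Section~\ref{back} fixes the definitions. Section~\ref{char} states the main theorem, together with a version that uses intuitionistic logic alone. Section~\ref{other} treats other signatures and finite proofs. Minimal models are considered in Section~\ref{min}, and further consequences in Section~\ref{appl}. Section~\ref{concl} discusses related work. The proofs are collected in the appendix.

\section{Background}\label{back}

\subsection{First-Order Theories}

A \emph{signature} consists of predicate symbols and function symbols, with at least one constant. It is \emph{standard} if it has finitely many predicate symbols and at most countably many function symbols. Any finite program is thus written in a standard signature. Formulas are built with $\bot,\land,\lor,\to,\forall,\exists$. We write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$. Equality is not a logical symbol; it is dealt with in Section~\ref{appl}. A \emph{theory} is any set of sentences.

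The letter $t$ ranges over ground terms, and $a,b$ over ground atoms. For a set $M$ of ground atoms, $\co M$ is the set of the remaining ground atoms. The notations $\neg M$, $\neg\neg M$ and $G\to M$ are read elementwise. We abbreviate (\ref{ext}) as
\[
P[M]=P\cup\neg\co M\cup\neg\neg M .
\]
For a theory $T$, let $\Sub(T)$ be the set of sentences obtained from subformulas of members of $T$ by substituting ground terms for the free variables. Inductions on sentences are on the number of connectives and quantifiers.

\subsection{Answer Sets}

We write $M\models F$ for classical truth in the Herbrand interpretation $M$. For $H\subseteq M$, the relation $(H,M)\models F$ is defined as follows:
\begin{itemize}
\item $(H,M)\models a$ iff $a\in H$, and $(H,M)\not\models\bot$.
\item $\land,\lor,\forall,\exists$ have their usual clauses, with quantifiers ranging over ground terms.
\item $(H,M)\models A\to B$ iff $M\models A\to B$ and, in addition, $(H,M)\not\models A$ or $(H,M)\models B$.
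\end{itemize}
This is truth at the root of a Kripke model with two worlds and a constant domain. In particular, $(H,M)\models F$ implies $M\models F$, and the converse holds when $H=M$. Also, $(H,M)\models\neg F$ iff $M\not\models F$.

\begin{definition}[\cite{PV08,FLL11}]
$M$ is an \emph{answer set} of a theory $P$ if $M\models P$ and no proper subset $H$ of $M$ satisfies $(H,M)\models P$.
\end{definition}

On augmented programs this agrees with the definition by reducts used in \cite{ONA04}; see \cite{LPV01}.

\subsection{Intermediate Logics}

A formula is \emph{pure} if it has no function symbols or constants. An \emph{intermediate predicate logic} is a set of classically valid pure formulas that includes intuitionistic predicate logic $\I$ and is closed under modus ponens, generalization and substitution of formulas for predicate letters. Two such logics will be important.
\begin{itemize}
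\item $\QHT$, the quantified logic of here-and-there, consists of the pure formulas valid in all two-world Kripke models with a constant domain. By the L\"owenheim--Skolem theorem and the absence of equality, a formula outside $\QHT$ has a countermodel with a countably infinite domain.
\item $\QCas$ is the least logic containing Casari's formula (\ref{casari}). It has been studied in connection with provability interpretations \cite{Esa98,EJP00}.
\end{itemize}
We have $\QCas\subseteq\QHT$. Indeed, (\ref{casari}) is classically valid, so only the root needs checking. If its antecedent holds at the root, then $p$ holds everywhere in the upper world. Were $p(d)$ false at the root, $p(d)\to\forall y\,p(y)$ would hold there, and so would $\forall y\,p(y)$, a contradiction.

Among propositional logics, $\Gthree$ is the logic of the two-world frame, and $\LC$ is the logic of linearly ordered Heyting algebras. Put $\bd_0=\bot$ and $\bd_{n+1}=p_{n+1}\lor(p_{n+1}\to\bd_n)$. A propositional logic has \emph{finite depth} if it contains some $\bd_n$, and it is \emph{proper} if it is not classical logic. We use three known facts \cite{Hos66,Hos67,CZ97}. Every proper intermediate propositional logic is contained in $\Gthree$. Every one that does not have finite depth is contained in $\LC$. Finally, $\Gthree$ is axiomatized over intuitionistic logic by $p\lor(p\to q)\lor\neg q$.

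\subsection{Notation and General Definitions}

Fix a signature. We write $T\vdash_\X F$ if the sentence $F$ is intuitionistically derivable from $T$ and the universal closures of substitution instances, in this signature, of members of $\X$. The \emph{$\omega$-rule} infers a sentence $\forall xK(x)$ from the sentences $K(t)$, for all $t$. We write $T\wprove\X F$ if $F$ belongs to the least set of sentences that includes $T$ and is closed under $\vdash_\X$ and the $\omega$-rule.

As in \cite{ONA04}, the symbol $\Vdash$ adds consistency: $T\wcprove\X U$ means that $T\wprove\X F$ for every $F\in U$, and that $T\wprove\X\bot$ fails. The notation $T\Vdash_\X U$ is defined likewise from $\vdash_\X$.

\begin{definition}
$M$ is \emph{$\X$-safe} for $P$ if $P[M]\wcprove\X M$.
\end{definition}

A set of sentences is \emph{closed} if it is closed under $\vdash_\I$ and the $\omega$-rule. Let $\Sigma$ be closed and let $G$ be a sentence. If $G\to K(t)\in\Sigma$ for all $t$, then $G\to\forall xK\in\Sigma$. If $K(t)\to G\in\Sigma$ for all $t$, then $\exists xK\to G\in\Sigma$. We refer to both facts as uses of the $\omega$-rule.

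Since quantifiers range over ground terms, the $\omega$-rule preserves truth in $M$ and in $(H,M)$. This gives \emph{soundness}: if $T\wprove\X F$, then $M\models T$ implies $M\models F$; and when $\X\subseteq\QHT$, also $(H,M)\models T$ implies $(H,M)\models F$.

\section{Characterization of Answer Sets}\label{char}

The natural conjecture would be that answer sets are the $\I$-safe sets. Two examples refute it, even for much stronger logics. Both use the signature $\{0,s,p\}$, and in both $M$ is the set of all ground atoms. We evaluate sentences in a complete Heyting algebra, taking meets and joins over ground terms for the quantifiers. The sentences with value $1$ then form a closed set.

\begin{example}\label{chain}
Let $P_1=\{\forall x((p(x)\to p(s(x)))\to p(x))\}$. Clearly $M\models P_1$. If $(H,M)\models P_1$ and $p(t)\notin H$, then $(H,M)\models p(t)\to p(s(t))$, so $p(t)\in H$ after all. Hence $M$ is an answer set.

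In the chain $\{0\}\cup[\frac12,1]$, give $p(s^n(0))$ the value $\frac12+\frac1{n+3}$. These values decrease strictly, so $p(t)\to p(s(t))$ has the value of $p(s(t))$. All of $P_1[M]$ therefore has value $1$, while $p(0)$ does not. The chain validates $\LC$, the constant domain axiom and the double negation shift $\forall x\neg\neg K\to\neg\neg\forall xK$. So $M$ is not safe in the logic obtained by adding all three to $\I$.
\end{example}

\begin{example}\label{cofinite}
Let $P_2=\{\forall x(\neg\neg\forall y\,p(y)\to p(x))\}$. Every pair $(H,M)$ satisfies the body of this rule, so $M$ is an answer set.

Take the open sets of the cofinite topology on the set $U$ of ground terms, and give $p(t)$ the value $U\setminus\{t\}$. Then $\forall y\,p(y)$ has value $\emptyset$, and $P_2[M]$ has value $U$, while $p(0)$ does not. For nonempty open sets $A,B$ the value of $A\to B$ is $(U\setminus A)\cup B$. It follows that $A\lor(A\to B)\lor\neg B$ has value $U$ for all open $A,B$. So $M$ is not safe even in $\I$ extended by all of $\Gthree$. (That these axioms do not yield the double negation shift is known; compare \cite{Ono73}.)
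\end{example}

Thus no proper propositional logic can repair the conjecture. The next theorem identifies what does. Each of its two directions has its own exact condition.

\begin{theorem}\label{main}
Let $\X$ be an intermediate predicate logic, and let $P$ range over all theories in all standard signatures.
\begin{enumerate}
\item[(i)] Every answer set of every $P$ is $\X$-safe for $P$ if and only if $\QCas\subseteq\X$.
\item[(ii)] Every $\X$-safe set for every $P$ is an answer set of $P$ if and only if $\X\subseteq\QHT$.
\end{enumerate}
Consequently, the equivalence
\[
M\text{ is an answer set of }P\quad\Longleftrightarrow\quad P\cup\neg\co M\cup\neg\neg M\wcprove\X M
\]
holds for all $P$ and $M$ exactly when $\QCas\subseteq\X\subseteq\QHT$. For every other $\X$ it fails for some finite $P$.
\end{theorem}

Only a few instances of Casari's formula are needed for a given theory. For a formula $\forall xK$, put
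\[
\Cas(\forall xK)\;=\;\forall x\bigl((K\to\forall xK)\to\forall xK\bigr)\to\forall xK .
\]
Let $\Cas(T)$ consist of the universal closures of $\Cas(\forall xK)$ for the subformulas $\forall xK$ of members of $T$. In a standard signature we can also form the sentence
\[
\Tot\;=\;\bigwedge_{p}\forall\bar x\,\bigl(\neg\neg p(\bar x)\to p(\bar x)\bigr),
\]
where $p$ ranges over the predicate symbols.

\begin{theorem}\label{intuit}
Let $P$ be a theory in a standard signature. Then $M$ is an answer set of $P$ if and only if
\[
P\cup\Cas(P\cup\{\Tot\})\cup\neg\co M\cup\neg\neg M\;\wcprove\I\;M .
\]
\end{theorem}

The added sentences do not depend on $M$, and there are finitely many of them when $P$ is finite. For a propositional theory over finitely many atoms there are none, and the proof makes no use of the $\omega$-rule. In that case we recover the characterizations of \cite{ONA04,ONA05}.

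We outline the proof. The method of \cite{ONA04} reduces the program to a disjunctive one by steps that require finiteness. Instead, we suppose that a suitable sentence $G$ is unprovable and construct a pair $(H,M)\models P$ with $H\neq M$. The construction treats $F\to G$ as the negation of $F$. Casari's formula supplies the double negation shift for this relative negation.

\begin{lemma}\label{shift}
For sentences $G$ and $\forall xK$,
\[
\Cas(\forall xK),\quad G\to\forall xK,\quad \forall x((K\to G)\to G)\;\vdash_\I\;(\forall xK\to G)\to G .
\]
\end{lemma}

The lemma requires $G\to\forall xK$. The next one shows that, if $G$ implies the atoms of $M$, this requirement is met whenever $\forall xK$ is true in $M$. Sentences false in $M$ are refuted outright.

\begin{lemma}\label{decide}
Let $G$ be a sentence, and let $\Sigma$ be a closed set that includes $\neg\co M$, $\neg\neg M$, $G\to M$ and $\Cas(T)$. For every $F\in\Sub(T)$:
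\begin{enumerate}
\item[(a)] if $M\not\models F$, then $\neg F\in\Sigma$;
\item[(b)] if $M\models F$, then $\neg\neg F\in\Sigma$ and $G\to F\in\Sigma$.
\end{enumerate}
\end{lemma}

The lower world $H$ is read off from an extension of $\Sigma$ that has witnesses for the quantifiers. No constant domain axiom is assumed.

\begin{lemma}\label{henkin}
Let the signature be countable. Let $\Sigma\supseteq\Cas(T)$ be closed, and let $E,G$ be sentences with $E\to G\notin\Sigma$. There is a set $W\supseteq\Sigma\cup\{E\}$ of sentences, closed under $\vdash_\I$, such that $G\notin W$ and, for every $F\in\Sub(T)$:
\begin{enumerate}
\item[(a)] if $F\notin W$, then $F\to G\in W$;
\item[(b)] if $F=A\lor B\in W$, then $A\in W$ or $B\in W$;
\item[(c)] if $F=\exists xK\in W$, then $K(t)\in W$ for some $t$;
\item[(d)] if $F=\forall xK\notin W$ and $G\to F\in\Sigma$, then $K(t)\notin W$ for some $t$.
\end{enumerate}
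\end{lemma}

These lemmas combine into the central step.

\begin{proposition}\label{key}
Let $M$ be an answer set of $P$ in a countable signature, and let $G$ be a sentence true in $M$. Every closed set that includes $P[M]$, $G\to M$ and $\Cas(P\cup\{G\})$ contains $G$.
\end{proposition}

In the presence of $\neg\neg M$, the sentence $\Tot$ implies every atom of $M$. So the choice $G=\Tot$ gives the provability of $M$. The necessity of the two bounds on $\X$ is shown by two finite test theories, given in the appendix.

\begin{example}
Return to $P_1$, and let $G=\forall x\,p(x)$. Assume $p(x)\to G$. Then $p(x)\to p(s(x))$, so the rule gives $p(x)$, and hence $G$. Thus $P_1\vdash_\I\forall x((p(x)\to G)\to G)$. One application of Casari's formula now proves $G$, and with it the whole answer set.
\end{example}

\section{Other Signatures and Finite Proofs}\label{other}

\subsection{Infinitely Many Predicate Symbols}

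With infinitely many predicate symbols, $\Tot$ is not a sentence, and Theorem~\ref{main} fails. Consider the propositional theory
\begin{equation}\label{ground}
P_3=\{(a_n\to a_{n+1})\to a_n : n\in\mathbb N\},
\end{equation}
in a signature whose only ground term is one constant. The arguments of Example~\ref{chain} show that the set of all atoms is an answer set and that it is not $\QCas$-safe. Here we use that all instances of Casari's formula have value $1$ when there is a single ground term.

A small change in the statement restores the result: while proving an atom, one may assume that it implies the others.

\begin{theorem}\label{local}
Let the signature be countable and let $\QCas\subseteq\X\subseteq\QHT$. Then $M$ is an answer set of $P$ if and only if $P[M]\not\wprove\X\bot$ and
\[
P[M]\cup(a\to M)\wprove\X a\qquad\text{for every }a\in M .
\]
For countable propositional theories the same holds with ordinary provability in any proper intermediate propositional logic, including intuitionistic logic.
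\end{theorem}

For propositional theories we can also say exactly when no change is needed.

\begin{theorem}\label{depth}
Let $\X$ be an intermediate propositional logic. The answer sets of every countable propositional theory $P$ are precisely the sets $M$ with $P[M]\Vdash_\X M$ if and only if $\X$ is proper and has finite depth.
\end{theorem}

\subsection{The $\omega$-Rule and Countability}

\begin{example}
No logic $\X\subseteq\QHT$ allows us to omit the $\omega$-rule from Theorem~\ref{main}. Let
\[
P=\{p(0),\ \forall x(p(x)\to p(s(x))),\ \forall x\,p(x)\to q\}.
\]
The set $M$ of all ground atoms is an answer set. Take a two-world model with domain $\mathbb N\cup\{\infty\}$, where $s$ is the successor on $\mathbb N$ and $s(\infty)=\infty$. Let $p$ hold exactly on $\mathbb N$ in both worlds, and let $q$ hold only in the upper world. The root satisfies $P[M]$ but not $q$, so $P[M]\not\vdash_{\QHT}q$.
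\end{example}

Over uncountable signatures the logics between $\QCas$ and $\QHT$ still agree with one another, but they define a stronger notion than that of an answer set.

\begin{proposition}\label{uncount}
Let the signature have finitely many predicate symbols and any number of function symbols, and let $\QCas\subseteq\X\subseteq\QHT$. Then $M$ is $\X$-safe for $P$ if and only if $M$ is an answer set of $P$ in every forcing extension of the set-theoretic universe. In a signature with $\aleph_1$ constants, some theory has an answer set that is not $\X$-safe.
\end{proposition}

\section{Answer Sets and Minimal Models}\label{min}

A \emph{min-answer set} is an answer set that is also a minimal classical Herbrand model. For finite augmented programs, these sets are characterized by leaving out the premises $\neg\neg M$ \cite[Theorem 5.2]{ONA04}. This result extends too.

\begin{theorem}\label{minimal}
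Let $P$ be a theory in a standard signature, and let $\QCas\subseteq\X\subseteq\QHT$. Then $M$ is a min-answer set of $P$ if and only if $P\cup\neg\co M\wcprove\X M$.
\end{theorem}

\section{Applications and Consequences}\label{appl}

In this section the signature is standard and $\QCas\subseteq\X\subseteq\QHT$.

\subsection{Entailment}

Call $P\cup\Delta$ a \emph{complete extension} of $P$ if $\Delta$ consists of sentences of the forms $\neg a$ and $\neg\neg a$, and $P\cup\Delta\wcprove\X\{a\}$ or $P\cup\Delta\wcprove\X\{\neg a\}$ for each ground atom $a$. We also require that $P\cup\Delta\not\wprove\X\bot$.

\begin{corollary}\label{entail}
A sentence $F$ is true in every answer set of $P$ if and only if $T\wprove\X F$ for every complete extension $T$ of $P$.
\end{corollary}

This covers, for example, rules of the form $r\leftarrow\forall x(p(x)\to q(x))$ over an infinite universe. In \cite{ONA04} such rules are proposed for a finite universe, where the quantifier abbreviates a conjunction.

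\subsection{Stable Models with Equality}

The semantics of \cite{FLL11} allows equality and non-Herbrand structures, and it minimizes only a chosen list of \emph{intensional} predicates. Its definition has the following equivalent form, also given there. A model $\mathfrak A$ of $P$ is \emph{stable} if no two-world Kripke model of $P$ has $\mathfrak A$ as its upper world and, as its lower world, a different structure obtained by shrinking the intensional predicates.

Let $\mathfrak A$ be countable. Add a name for each element, and regard $=$ as one more predicate symbol. Let $M$ be the set of ground atoms true in $\mathfrak A$. Let $D$ consist of the atoms of $M$ whose predicate is not intensional, including the equalities, together with the sentences
\[
\forall\bar x\,\forall\bar y\,\bigl(x_1=y_1\land\dots\land x_n=y_n\land p(\bar x)\to p(\bar y)\bigr)
\]
for the intensional predicates $p$.

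\begin{corollary}\label{equality}
The countable structure $\mathfrak A$ is a stable model of $P$ if and only if $(P\cup D)[M]\wcprove\X M$.
\end{corollary}

\section{Conclusions and Related Work}\label{concl}

The characterization of answer sets by provability extends to all first-order theories in standard signatures. The logics that support it, with the $\omega$-rule, form exactly the interval from $\QCas$ to $\QHT$.

The closest results are those of \cite{Pea99,ONA04,ONA05}, from which the form of the condition and the idea of varying the logic are taken. Pearce and Valverde \cite{PV05,PV08} base first-order answer sets on the logic of here-and-there itself, the upper end of our interval. Harrison, Lifschitz and Truszczy\'nski \cite{HLT15} use an infinitary intuitionistic calculus, with rules analogous to the $\omega$-rule, to prove that programs are equivalent. Schubert and Urzyczyn \cite{SU18} encode stable model entailment as intuitionistic provability of a different formula in an enlarged vocabulary.

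Cabalar et al.\ \cite{CDF26} treat temporal theories. They also reprove the propositional invariance result by induction on the depth of a world, and the sufficiency part of Theorem~\ref{depth} rests on the same idea. Their Lemma~7, in the arXiv version, is stated for possibly infinite theories and all proper intermediate logics. The theory (\ref{ground}) shows that a finiteness hypothesis is needed there.

Several of our tools are classical. Using a formula in the role of $\bot$ is familiar from Friedman's translation \cite{Fri78}. Lemma~\ref{shift} is an elementary reformulation of Casari's formula, for which we claim no novelty. Lemma~\ref{henkin} adapts the $\omega$-completeness construction of Henkin and Orey \cite{Hen54,Ore56}. The test theory for the upper bound adapts the usual substitution argument that places proper intermediate logics below $\Gthree$.

Two questions remain. Our test theories use signatures with infinitely many constants, and we have not determined whether more logics qualify if only finite signatures are admitted. Nor have we classified the predicate logics for which the unmodified condition works with infinitely many predicate symbols.

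\appendix
\section{Appendix: Proofs}

\subsection{Basic Results}

\begin{lemma}\label{diagram}
Let $\Sigma\supseteq M\cup\neg\co M$ be closed. For every sentence $F$, if $M\models F$ then $F\in\Sigma$, and if $M\not\models F$ then $\neg F\in\Sigma$.
\end{lemma}

\begin{proof}
Use induction on $F$. The atomic case is the hypothesis. Each row of the classical truth tables for the connectives is an intuitionistically valid inference. A true existential sentence and a false universal sentence are handled by one instance. A true universal sentence and a false existential sentence are handled by the $\omega$-rule.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{shift}]
Assume $\forall xK\to G$. With the second premise this gives $G\leftrightarrow\forall xK$. The third premise then yields the antecedent of $\Cas(\forall xK)$. We obtain $\forall xK$, and hence $G$.
\end{proof}

Note that if a closed set includes $\Cas(T)$, it contains $\Cas(F)$ for every universal sentence $F\in\Sub(T)$, by instantiation.

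\begin{proof}[Proof of Lemma~\ref{decide}]
We first prove (a) and the assertion $\neg\neg F\in\Sigma$ of (b), by simultaneous induction. Atoms are covered by the hypothesis, and $\bot$ is immediate. For the connectives we use the following intuitionistic inferences, and their symmetric versions for $\land$ and $\lor$:
\[
\begin{array}{ll}
\neg\neg A,\neg\neg B\vdash\neg\neg(A\land B), & \neg A\vdash\neg(A\land B),\\
\neg\neg A\vdash\neg\neg(A\lor B), & \neg A,\neg B\vdash\neg(A\lor B),\\
\neg A\vdash\neg\neg(A\to B),\quad \neg\neg B\vdash\neg\neg(A\to B),\quad & \neg\neg A,\neg B\vdash\neg(A\to B).
\end{array}
\]
A true $\exists xK$ and a false $\forall xK$ are handled by one instance. For a false $\exists xK$, the $\omega$-rule gives $\neg\exists xK$. For a true $\forall xK$, it gives $\forall x\neg\neg K$, and Lemma~\ref{shift} with $\bot$ in place of $G$ gives $\neg\neg\forall xK$.

A second induction shows that $G\to F\in\Sigma$ whenever $M\models F$. Atoms are covered by the hypothesis. The cases $\land,\lor,\exists$ are immediate, and $\forall$ follows by the $\omega$-rule. Let $F=A\to B$. If $M\models B$, then $G\to B\in\Sigma$, so $G\to F\in\Sigma$. Otherwise $M\not\models A$. Then $\neg A\in\Sigma$ by (a), so $F\in\Sigma$ and $G\to F\in\Sigma$.
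\end{proof}

\begin{proof}[Proof of Lemma~\ref{henkin}]
Call a sentence $C$ \emph{admissible} if $C\to G\notin\Sigma$. Enumerate $\Sub(T)$ as $F_0,F_1,\dots$ We define admissible sentences $E_0=E,E_1,\dots$, each implying its predecessor. If the enumeration is finite, the sequence stops with it.

\emph{Case 1: $E_n\land F_n$ is admissible.} Suppose that $F_n=\exists xK$. Then some $E_n\land K(t)$ is admissible, since otherwise the $\omega$-rule would give $E_n\land F_n\to G\in\Sigma$. Take such a sentence as $E_{n+1}$. If $F_n$ is not existential, put $E_{n+1}=E_n\land F_n$.

\emph{Case 2: $E_n\to(F_n\to G)\in\Sigma$.} Suppose that $F_n=\forall xK$ and $G\to F_n\in\Sigma$. We claim that some $E_n\land(K(t)\to G)$ is admissible. Otherwise the $\omega$-rule gives
\[
E_n\to\forall x((K\to G)\to G)\in\Sigma .
\]
By Lemma~\ref{shift}, $E_n\to((F_n\to G)\to G)\in\Sigma$. With the hypothesis of this case we get $E_n\to G\in\Sigma$, a contradiction. Take an admissible $E_n\land(K(t)\to G)$ as $E_{n+1}$. For any other $F_n$, put $E_{n+1}=E_n$.

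Let $W=\{C : E_n\to C\in\Sigma\text{ for some }n\}$. It includes $\Sigma\cup\{E\}$ and omits $G$. It is closed under $\vdash_\I$, because a derivation has finitely many premises and each $E_{n+1}$ implies $E_n$.

In Case 1 we have $F_n\in W$. In Case 2 we have $F_n\to G\in W$, and so $F_n\notin W$. This proves (a). The choices of witnesses give (c) and (d). For (b), if neither $A$ nor $B$ is in $W$, then (a) gives $A\lor B\to G\in W$, so $A\lor B\notin W$.
\end{proof}

\subsection{Proofs about the Characterization of Answer Sets}

\begin{proof}[Proof of Proposition~\ref{key}]
Let $\Sigma$ be such a closed set, and suppose that $G\notin\Sigma$. Put $T=P\cup\{G\}$, and take $W$ from Lemma~\ref{henkin} with $E=\top$. Since $G\notin W$, also $\bot\notin W$. Let $H$ be the set of ground atoms in $W$. From $\neg\co M\subseteq W$ we get $H\subseteq M$. We prove by induction that
\begin{equation}\label{truth}
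F\in W\iff(H,M)\models F\qquad\text{for all }F\in\Sub(T).
\end{equation}

If $M\not\models F$, the right side fails. So does the left side, since $\neg F\in W$ by Lemma~\ref{decide}(a). We may therefore assume $M\models F$, and then $G\to F\in\Sigma$ by Lemma~\ref{decide}(b).

Atoms and conjunctions are immediate. Disjunctions, existential sentences and universal sentences follow from the closure of $W$ under $\vdash_\I$, together with parts (b), (c) and (d) of Lemma~\ref{henkin} respectively.

Let $F=A\to B$. By the induction hypothesis and $M\models F$, the right side of (\ref{truth}) says that $A\notin W$ or $B\in W$. If $F\in W$, this holds by modus ponens. Conversely, if $B\in W$ then $F\in W$. If $A\notin W$, then $A\to G\in W$ by Lemma~\ref{henkin}(a). Together with $G\to F$ this gives $A\to(A\to B)\in W$, and so $F\in W$. This proves (\ref{truth}).

As $P\subseteq W$, we have $(H,M)\models P$. Since $M$ is an answer set, $H=M$. But then $(H,M)\models G$, and (\ref{truth}) gives $G\in W$, a contradiction.
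\end{proof}

The proofs so far use the $\omega$-rule and Casari's formula only at quantified sentences. For propositional theories they therefore remain valid when only propositional formulas are considered and ``closed'' means closed under intuitionistic propositional provability. We call this the \emph{propositional reading}.

\begin{lemma}\label{sound}
In any signature, if $\X\subseteq\QHT$ and $M$ is $\X$-safe for $P$, then $M$ is an answer set of $P$.
\end{lemma}

\begin{proof}
The set of $\wprove\X$-consequences of $P[M]$ is closed, omits $\bot$ and includes $M\cup\neg\co M$. By Lemma~\ref{diagram}, no member of $P$ is false in $M$. If $H\subseteq M$ and $(H,M)\models P$, then $(H,M)\models P[M]$. Soundness gives $(H,M)\models M$, so $H=M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intuit}]
Put $P'=P\cup\Cas(P\cup\{\Tot\})$. Since $\QCas\subseteq\QHT$, the theories $P$ and $P'$ are satisfied by the same pairs, so they have the same answer sets. If $P'[M]\wcprove\I M$, then $M$ is an answer set by Lemma~\ref{sound}.

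Conversely, let $M$ be an answer set, and let $\Sigma$ be the least closed set including $P'[M]$. As $M\models P'[M]$, we have $\bot\notin\Sigma$. For $b\in M$ we have $\neg\neg b\in\Sigma$, and hence $\Tot\to b\in\Sigma$. Moreover $M\models\Tot$. Proposition~\ref{key} gives $\Tot\in\Sigma$, so $M\subseteq\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Let $\QCas\subseteq\X$, and let $M$ be an answer set of $P$. By Theorem~\ref{intuit}, $P[M]\wprove\X b$ for every $b\in M$. Consistency follows from $M\models P[M]$.

For the converse, use the signature with one unary predicate $p$ and constants $c_0,c_1,\dots$ Let $P$ consist of the antecedent of (\ref{casari}),
\[
\forall x\bigl((p(x)\to\forall y\,p(y))\to\forall y\,p(y)\bigr),
\]
and let $M$ be the set of all ground atoms. Then $M\models P$. If $(H,M)\models P$, then $(H,M)\models\forall x\,p(x)$, because (\ref{casari}) belongs to $\QHT$. So $M$ is an answer set. Suppose that it is $\X$-safe, and put
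\[
\Gamma=\{F : P\vdash_\X F\}.
\]

First, $\neg\neg M\subseteq\Gamma$. Indeed, from $\neg p(t)$ we get $p(t)\to\forall y\,p(y)$, then $\forall y\,p(y)$ by $P$, and so a contradiction. Hence $P[M]\subseteq\Gamma$.

Second, $\Gamma$ is closed under the $\omega$-rule. Suppose that $K(t)\in\Gamma$ for all $t$, and choose a constant $c$ that does not occur in $K(x)$. It does not occur in $P$ either. In a derivation of $K(c)$, replace $c$ by a fresh variable $z$. Each instance of an axiom from $\X$ becomes another such instance, whose universal closure is available. Generalizing on $z$ gives $\forall xK\in\Gamma$.

Therefore $\Gamma$ contains all the $\wprove\X$-consequences of $P[M]$, among them $\forall x\,p(x)$. By the deduction theorem there are closed instances $A_1,\dots,A_m$ of members of $\X$ whose conjunction intuitionistically implies (\ref{casari}). Replace their constants by fresh variables. The resulting pure formulas belong to $\X$ and still imply (\ref{casari}). So $\QCas\subseteq\X$.
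\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Sufficiency is Lemma~\ref{sound}. For necessity, let $A\in\X\setminus\QHT$ be a sentence, with predicate letters $p_1,\dots,p_k$. Choose a pair $(H_0,M_0)$, over constants $c_0,c_1,\dots$, that does not satisfy $A$.

Form a signature with the same constants, a propositional atom $q$, and predicates $h_i,m_i$ of the same arity as $p_i$. Let $P$ consist of $q\to q$ and the sentences
\[
\forall\bar x\,(h_i(\bar x)\lor\neg h_i(\bar x)),\qquad\forall\bar x\,(m_i(\bar x)\lor\neg m_i(\bar x))\qquad(1\le i\le k).
\]
Put
\[
N=\{h_i(\bar t):p_i(\bar t)\in H_0\}\cup\{m_i(\bar t):p_i(\bar t)\in M_0\},\qquad M=N\cup\{q\}.
\]
Since $(N,M)\models P$, the set $M$ is not an answer set. We show that it is $\X$-safe. Let $\Sigma$ be the set of $\wprove\X$-consequences of $P[M]$. It omits $\bot$, since $M\models P[M]$. It includes $N$, since $b\lor\neg b$ and $\neg\neg b$ yield $b$. It remains to prove $q\in\Sigma$.

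For a sentence $F$ over $p_1,\dots,p_k$ and the constants, put $v(F)=2$ if $(H_0,M_0)\models F$, put $v(F)=0$ if $M_0\not\models F$, and put $v(F)=1$ otherwise. Then $v$ takes minima at $\land$ and $\forall$, and maxima at $\lor$ and $\exists$. Also, $v(B\to C)$ is $2$ if $v(B)\le v(C)$, and is $v(C)$ otherwise.

Let $F^*$ result from $F$ by substituting $h_i(\bar x)\lor(m_i(\bar x)\land q)$ for $p_i(\bar x)$. Put $e_0=\bot$, $e_1=q$ and $e_2=\top$. We claim that
\[
F^*\leftrightarrow e_{v(F)}\in\Sigma .
\]
For atoms this follows from $N\cup\neg\co M\subseteq\Sigma$. Under the connectives, the formulas $e_0,e_1,e_2$ combine according to the tables for $v$, provably in $\Sigma$. The only entry that is not an intuitionistic theorem is $(q\to\bot)\leftrightarrow\bot$, and it follows from $\neg\neg q$.

Let $F=\forall xK$ and $j=v(F)$. The minimum is attained at some term, so $F^*\to e_j\in\Sigma$. For every $t$ we have $j\le v(K(t))$, so $e_j\to K^*(t)\in\Sigma$. The $\omega$-rule gives $e_j\to F^*\in\Sigma$. The existential case is dual: an instance of maximal value gives $e_j\to F^*$, and the $\omega$-rule gives $F^*\to e_j$. This proves the claim.

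Now $A^*\in\Sigma$, because it is an instance of a member of $\X$. As $v(A)\le1$, the claim gives $q\in\Sigma$.

The test theories here and in part (i) are finite, which proves the last assertion of the theorem.
\end{proof}

\subsection{Proofs about Other Signatures and Finite Proofs}

\begin{proof}[Proof of Theorem~\ref{local}]
Let $M$ be an answer set. Then $P[M]$ is consistent, since $M$ satisfies it. For $a\in M$, apply Proposition~\ref{key} with $G=a$ to the set of $\wprove\X$-consequences of $P[M]\cup(a\to M)$.

Conversely, assume the stated conditions. Apply Lemma~\ref{decide}(a), with $G=\bot$ and $T=P$, to the consequences of $P[M]$. By consistency, $M\models P$. Suppose that $(H,M)\models P$ and $a\in M\setminus H$. Then $(H,M)$ satisfies $P[M]\cup(a\to M)$ but not $a$, which contradicts soundness.

For the last assertion, use the propositional reading and the inclusion $\X\subseteq\Gthree$.
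\end{proof}

\begin{proof}[Proof of Theorem~\ref{depth}]
In classical logic, the condition holds for $P=\{a\to a\}$ and $M=\{a\}$, which is not an answer set. If $\X$ does not have finite depth, then $\X\subseteq\LC$. The values of Example~\ref{chain} then show that the condition fails for the answer set $\{a_n:n\in\mathbb N\}$ of (\ref{ground}).

Now let $\X$ be proper, with $\bd_n\in\X$. If $P[M]\Vdash_\X M$, then $M$ is an answer set by the proof of Lemma~\ref{sound}, in the propositional reading.

For the converse, call a set of formulas \emph{prime} if it is consistent, is closed under $\vdash_\X$ and contains a disjunct of each of its disjunctions. By the usual extension lemma, a theory that does not prove $F$ extends to a prime set omitting $F$.

There is no chain $W_0\subsetneq\dots\subsetneq W_n$ of prime sets. Given one, choose $F_i\in W_i\setminus W_{i-1}$, and put $B_n=\bot$ and $B_{i-1}=F_i\lor(F_i\to B_i)$. Downward induction gives $B_i\notin W_i$. But $B_0$ is an instance of $\bd_n$, a contradiction.

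Let $M$ be an answer set, so that $P[M]$ is consistent. Suppose that $P[M]$ does not prove all of $M$. Then some prime set includes $P[M]$ but not $M$. By the bound on chains, there is a maximal such set $W$. Take $a\in M\setminus W$. If $a\to b\notin W$ for some $b\in M$, then $W\cup\{a\}$ extends to a prime set omitting $b$, contrary to maximality. So $(a\to M)\subseteq W$. Proposition~\ref{key}, in the propositional reading with $G=a$, gives $a\in W$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{uncount}]
The $\wprove\X$-consequences of $P[M]$ are obtained by iterating closure under $\vdash_\X$ and the $\omega$-rule through the ordinals, taking unions at limits. A forcing extension has the same terms and the same finite derivations. So each stage is the same there, and the iteration stops at the same set. Thus $\X$-safety is absolute. The hypotheses on $\X$ are absolute too, since $\I$, $\QCas$, $\QHT$ and classical logic are recursively enumerable.

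If $M$ is $\X$-safe, Lemma~\ref{sound} therefore makes it an answer set in every extension. Conversely, if $M$ is an answer set in an extension where the signature is countable, then it is $\X$-safe there by Theorem~\ref{main}, and hence in the ground model.

For the example, take constants $c_\alpha$ for $\alpha<\omega_1$. Let $P$ consist of $\forall y\,\exists x\,(n(x)\land r(x,y))$ and the sentences
\[
n(c_i),\qquad r(c_i,c_\alpha)\land r(c_i,c_\beta)\to\forall x\,\forall y\,r(x,y)\qquad(i<\omega,\ \alpha<\beta<\omega_1).
\]
Let $M$ consist of the atoms $n(c_i)$ for $i<\omega$ and all ground atoms with predicate $r$. Then $M\models P$. If $(H,M)\models P$, then for each $\alpha$ there is an $i<\omega$ with $r(c_i,c_\alpha)\in H$. Two different ordinals must share an $i$, and this forces $H=M$. So $M$ is an answer set.

In an extension containing an injection $f$ from the original $\omega_1$ into $\omega$, put
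\[
H=\{n(c_i):i<\omega\}\cup\{r(c_{f(\alpha)},c_\alpha):\alpha\in\operatorname{dom}f\}.
\]
Then $H\neq M$ and $(H,M)\models P$. Hence $M$ is not $\X$-safe.
\end{proof}

\subsection{Proofs about Minimal Models and Consequences}

\begin{proof}[Proof of Theorem~\ref{minimal}]
Let $\Sigma$ be the set of $\wprove\X$-consequences of $P\cup\neg\co M$. Suppose that $M\subseteq\Sigma$ and $\bot\notin\Sigma$. Then $\neg\neg M\subseteq\Sigma$, so $M$ is $\X$-safe and is an answer set. Any Herbrand model $N\subseteq M$ of $P$ satisfies $\neg\co M$. By soundness it satisfies $M$, so $N=M$.

Conversely, let $M$ be a min-answer set. Then $\bot\notin\Sigma$, by soundness. By Theorem~\ref{main} it suffices to show $\neg\neg M\subseteq\Sigma$. Suppose that $a\in M$ and $\neg\neg a\notin\Sigma$. Take $W$ from Lemma~\ref{henkin} with $T=P$, $E=\neg a$ and $G=\bot$, and let $N$ be the set of ground atoms in $W$. Then $N\subseteq M\setminus\{a\}$.

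For $F\in\Sub(P)$, induction shows that $F\in W$ iff $N\models F$. For an implication $A\to B$, use that $A\notin W$ gives $\neg A\in W$, by part (a) of the lemma. For $\lor$, $\exists$ and $\forall$, use parts (b), (c) and (d), noting that $\bot\to F\in\Sigma$ always holds. Thus $N\models P$, contrary to the minimality of $M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{entail}]
If $M$ is an answer set, then $P[M]$ is a complete extension by Theorem~\ref{main}. By Lemma~\ref{diagram} and consistency, it proves exactly the sentences true in $M$.

Conversely, let $P\cup\Delta$ be a complete extension, and let $M$ be the set of ground atoms that it proves. Then $P\cup\Delta$ proves every member of $P[M]$. Consistency and completeness give $\Delta\subseteq\neg\co M\cup\neg\neg M$. So $P\cup\Delta$ and $P[M]$ have the same consequences. In particular $M$ is $\X$-safe, and hence an answer set.
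\end{proof}

\begin{proof}[Proof of Corollary~\ref{equality}]
The enlarged signature is standard. The sets $H\subseteq M$ with $(H,M)\models D$ are exactly the sets of ground atoms true in structures obtained from $\mathfrak A$ by shrinking the intensional predicates. Every element has a name. Hence, by induction on sentences, $(H,M)$ satisfies the same sentences as the root of the corresponding two-world model. So $\mathfrak A$ is a stable model of $P$ iff $M$ is an answer set of $P\cup D$. Apply Theorem~\ref{main}.
\end{proof}

\end{document}
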